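\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\sA}{\mathcal A}
\newcommand{\sD}{\mathcal D}
\newcommand{\sR}{\mathcal R}
\newcommand{\sT}{\mathcal T}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\Saug}{\widetilde S}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Gen}{\textit{Gen-error}}

\title{A Short Proof of the Generalization Bound for\\ Generative Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

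\begin{abstract}
Generative data augmentation trains a classifier on real examples together with synthetic ones, drawn from a model fitted to those same real examples. Zheng, Wu and Li bounded the generalization error of uniformly stable algorithms in this setting. Their theorem contains the nearly optimal stability bound for i.i.d.\ data, whose existing proofs use a multiscale decomposition, a transfer from the discrete cube, or operator interpolation. We give a proof that needs none of these. Its one idea is that \emph{the relevant exponential moment is, up to a factor of two, the total probability of a family of disjoint events in a rejection sampling experiment}. The argument works directly on an arbitrary sample space, and the only concentration result we quote is McDiarmid's inequality, for one cross term. We recover the full theorem, with explicit constants and without its logarithmic factors in the sample sizes.
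\end{abstract}

\section{Introduction}

Samples from conditional generative models are now a common way to enlarge a training set. This practice, generative data augmentation (GDA), has improved both standard and adversarially robust image classifiers~\cite{azizi,wang}. Its analysis faces two obstacles: the synthetic examples have the wrong distribution, and that distribution depends on the real examples. Zheng, Wu and Li~\cite{zwl} overcame both for uniformly stable algorithms. Their main theorem, recalled below as Theorem~\ref{thm:zwl}, has since been used as a tool in other work on GDA~\cite{kua}.

The hard step of their proof is imported. It is the moment inequality of Bousquet, Klochkov and Zhivotovskiy~\cite{bkz}, which is proved by telescoping over nested dyadic partitions. A step of this strength is unavoidable, because with no synthetic data the theorem is the generalization bound of~\cite{bkz}. Nguyen-Cung and Nguyen recently gave two proofs of a sharper moment inequality, one through the discrete cube~\cite{nn1} and one through a weak type estimate~\cite{nn2}. This leaves a natural question:
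\begin{itemize}
\item \emph{Can the guarantee for GDA be derived straight from the definition of stability, in the manner of a Chernoff bound?}
\end{itemize}

Our main contribution is such a derivation. For a fixed function $h$ and an i.i.d.\ sample $S=(z_1,\dots,z_n)$, the Chernoff method starts from the identity $\E\prod_i\big(e^{-h(z_i)}/\E_z e^{-h(z)}\big)=1$. Theorem~\ref{thm:exp} shows that the identity almost survives when $h$ is fitted to $S$. Informally,
\[
\text{each example moves $h(S,\cdot)$ by at most }\frac1{17n}
\quad\Longrightarrow\quad
\E\prod_{i=1}^n\frac{e^{-h(S,z_i)}}{\E_z e^{-h(S,z)}}\le 2 .
\]
The proof exhibits disjoint events and adds up their probabilities. It builds on a fixed point interpretation of products found on the cube in~\cite{nn1}. Markov's inequality then gives the sharp i.i.d.\ stability bound (Corollary~\ref{cor:tail}). Two applications of that bound, within the decomposition of~\cite{zwl}, give the guarantee for GDA (Theorem~\ref{thm:gda}). Appendix~\ref{app:proofs} contains the complete argument.

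\section{Preliminaries}

\subsection{Notations}

Examples lie in a measurable space $\sZ$. We write $[n]=\{1,\dots,n\}$ and $\N=\{1,2,\dots\}$. Samples are ordered tuples, $\cup$ denotes concatenation, and two samples are \emph{neighbors} if they differ in at most one position. A learning algorithm $\sA$ maps a sample $s$ to a hypothesis $\sA(s)$. Its loss $\ell(\sA(s),z)$ is jointly measurable and lies in $[0,M]$, where $M>0$. We write $\sR_\mu$ for the expected loss under a distribution $\mu$ and $\widehat\sR_s$ for the average loss on a sample $s$. The total variation distance is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, so that
\begin{equation}\label{eq:tv}
|\E_\mu f-\E_\nu f|\le M\,\TV(\mu,\nu)\qquad\text{whenever }0\le f\le M .
\end{equation}
The symbol $\lesssim$ hides a universal constant. The natural logarithm is $\ln$, and as in~\cite{bkz}, $\log x$ stands for $\max\{1,\ln x\}$.

\subsection{Generative data augmentation}\label{sec:gda}

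The real sample $S\sim\sD^{m_S}$ consists of $m_S\ge1$ independent draws from a distribution $\sD$. A generative model is a Markov kernel that assigns a distribution $\sD_G(s)$ on $\sZ$ to each $s\in\sZ^{m_S}$. Given $S$, the synthetic sample $S_G\sim\sD_G^{m_G}(S)$ consists of $m_G\ge0$ independent draws from $\sD_G(S)$. The algorithm is run on $\Saug=S\cup S_G$, of size $m_T=m_S+m_G$, and the quantity to be bounded is
\[
\Gen=\sR_{\sD}(\sA(\Saug))-\widehat\sR_{\Saug}(\sA(\Saug)).
\]
The sensitivity of the generative model is
\[
\sT(m_S,m_G)=\sup_{\text{neighbors }s,s'\in\sZ^{m_S}}\TV\big(\sD_G^{m_G}(s),\sD_G^{m_G}(s')\big).
\]
In~\cite{zwl} only the replaced position is displayed under the supremum. The proof there uses $\sT(m_S,m_G)$ as a bounded difference constant over all neighbors, which is the meaning written out here.

\subsection{Generalization via algorithmic stability}

\begin{mydef}[Uniform stability, \cite{be}]
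A measurable function $h:\sZ^n\times\sZ\to\R$ is $\gamma$-stable if $|h(s,z)-h(s',z)|\le\gamma$ for all neighbors $s,s'$ and all $z$. An algorithm $\sA$ is $\beta_m$-stable if, on samples of size $m$, the function $(s,z)\mapsto\ell(\sA(s),z)$ is $\beta_m$-stable.
\end{mydef}

By the triangle inequality, replacing $d$ examples of $s$ moves a $\gamma$-stable function by at most $d\gamma$. The result we set out to reprove is the following.

\begin{theorem}[Theorem 3.1, \cite{zwl}]\label{thm:zwl}
In the setting of Section~\ref{sec:gda}, let $\sA$ be $\beta_m$-stable with loss in $[0,M]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align*}
|\Gen|\lesssim{}&\frac{m_G}{m_T}M\,\TV(\sD,\sD_G(S))
+\frac{M(\sqrt{m_S}+\sqrt{m_G})+m_S\sqrt{m_G}\,\beta_{m_T}}{m_T}\sqrt{\log\frac1\delta}\\
&+\frac{\beta_{m_T}(m_S\log m_S+m_G\log m_G)+m_S(\log m_S)M\,\sT(m_S,m_G)}{m_T}\log\frac1\delta .
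\end{align*}
\end{theorem}

\section{Main theoretical results}

Section~\ref{sec:general} gives an exponential inequality for an arbitrary stable function of an i.i.d.\ sample. Section~\ref{sec:main} applies it to GDA.

\subsection{General exponential bound}\label{sec:general}

In this subsection $\mu$ is any distribution on $\sZ$, the sample is $S=(z_1,\dots,z_n)\sim\mu^n$ with $n\ge1$, and $\E_z$ integrates over $z\sim\mu$ alone.

Picture $n$ infinite rows of proposals drawn from $\mu$. Choosing one proposal in each row produces a sample $s$, and $s$ defines a rejection sampler that accepts $z$ with probability $e^{-h(s,z)}$. Call the choice consistent if, in every row, the chosen proposal is the first one that this sampler accepts. The expectation in the next theorem is the expected number of consistent choices. By stability, two choices can both be consistent only if some acceptances are narrow. Forbidding narrow acceptances leaves at most one choice, and costs at most a factor of two.

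\begin{theorem}[Exponential bound, proof in Appendix~\ref{app:exp}]\label{thm:exp}
Let $h:\sZ^n\times\sZ\to[0,\infty)$ be $\gamma$-stable with $n\gamma\le1/17$, and let $\alpha(s)=\E_z e^{-h(s,z)}$. Then
\[
\E\prod_{i=1}^n\frac{e^{-h(S,z_i)}}{\alpha(S)}\le2 .
\]
\end{theorem}

The usual Chernoff computation turns this into a tail bound for the unnormalized generalization gap
\[
\Gamma_h(S)=\sum_{i=1}^n\big(\E_z h(S,z)-h(S,z_i)\big).
\]

\begin{cor}[Tail bound, proof in Appendix~\ref{app:tail}]\label{cor:tail}
Let $h:\sZ^n\times\sZ\to[0,M]$ be $\gamma$-stable, for any $\gamma\ge0$. For every $t>0$, with probability at least $1-4e^{-t}$,
\[
|\Gamma_h(S)|\le M\sqrt{2nt}+17\,n\gamma t .
\]
\end{cor}

\begin{remark}
\textbf{What is new.} Up to constants, Corollary~\ref{cor:tail} is Corollary~1 of~\cite{nn1}, and matching lower bounds are given in~\cite{nn2}. Our contribution is its derivation through Theorem~\ref{thm:exp}. Appendix~\ref{app:discussion} compares this with the earlier derivations.
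\end{remark}

\subsection{Generalization bound for GDA}\label{sec:main}

Two stable functions appear in GDA. With the real sample held fixed, the loss is a $\beta_{m_T}$-stable function of the synthetic sample. With the synthetic sample averaged out, it is a $(\beta_{m_T}+M\sT(m_S,m_G))$-stable function of the real sample. Corollary~\ref{cor:tail} applies to each, and McDiarmid's inequality pays for the averaging.

\begin{theorem}[Generalization bound for GDA, proof in Appendix~\ref{app:gda}]\label{thm:gda}
Under the assumptions of Theorem~\ref{thm:zwl}, let $\delta\in(0,1)$ and $t=\ln(10/\delta)$. With probability at least $1-\delta$,
\begin{align*}
|\Gen|\le{}&\frac{m_G}{m_T}M\,\TV(\sD,\sD_G(S))
+\frac{M(\sqrt{m_S}+\sqrt{m_G})+m_S\sqrt{m_G}\,\beta_{m_T}}{m_T}\sqrt{2t}\\
&+17\,\frac{\beta_{m_T}(m_S+m_G)+m_SM\,\sT(m_S,m_G)}{m_T}\,t .
\end{align*}
\end{theorem}

\begin{remark}
\textbf{Theorem~\ref{thm:zwl} follows term by term.} Indeed, $t\le4\log(1/\delta)$, and the factors $\log m_S$ and $\log m_G$ are at least one. These two factors could also be removed by substituting the inequality of~\cite{nn1} into the proof in~\cite{zwl}. In our proof they never arise.
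\end{remark}

\begin{remark}
\textbf{The convention on logarithms.} For $\delta\le1/2$, our proof also gives Theorem~\ref{thm:zwl} with $\ln$ in place of $\log$ and $0\ln0=0$; see the end of Appendix~\ref{app:gda}. Near $\delta=1$ the statement itself needs the convention. For example, take $m_G=0$, $m_S$ odd, and a constant algorithm whose loss is uniform on $\{0,M\}$. Then $|\Gen|\ge M/(2m_S)$ always, while $\ln(1/\delta)\to0$.
\end{remark}

\section{Related work}

\textbf{Theory of generative data augmentation.} The setting, the quantity $\sT(m_S,m_G)$ and Theorem~\ref{thm:zwl} are due to Zheng, Wu and Li~\cite{zwl}. So is the outline of Appendix~\ref{app:gda}: separate the real and synthetic examples, condition on $S$, and treat the cross term by bounded differences. They apply the inequality of~\cite{bkz} to two families of centered leave-one-out functions. We replace that inequality, and both families, by a bound that applies to the loss itself.

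\textbf{Algorithmic stability theory.} Bousquet and Elisseeff~\cite{be} obtained high-probability bounds from uniform stability, with a stability term of order $\gamma\sqrt n$ at fixed confidence. Feldman and Vondr\'ak~\cite{fv18,fv19} reduced the factor $\sqrt n$ to $\log^2n$, it became $\log n$ in~\cite{bkz}, and it was removed in~\cite{nn1,nn2}.

The closest work to ours is Lemma~3 of~\cite{nn1}. It reads $\E\prod_i(1+\varepsilon_ia_i(\varepsilon))$, for random signs $\varepsilon$, as the expected number of fixed points of a random map of the cube. It then bounds this number through its second factorial moment. Our consistent choices are fixed points in the same sense, and essentially the series~\eqref{eq:union} also occurs there. We add two things. Rejection sampling realizes the fixed points on any sample space and produces the exact normalizer $\alpha(S)$. A margin condition makes them mutually exclusive, so that no correlations need to be estimated.

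\textbf{Sampling with shared randomness.} Rejection sampling goes back to von Neumann~\cite{vn}. Running the samplers of several distributions on one stream of proposals is the correlated sampling technique of~\cite{kt,hol}. Selecting the training set from a larger table is familiar from the supersamples of~\cite{sz}. Our margin condition is a linear boundary for order statistics, of the kind studied by Daniels~\cite{daniels}. Deducing an exponential moment bound from uniqueness parallels the change of variables for injective shifts of Gaussian measure~\cite{uz}. No result from these works is needed below.

\section{Conclusion}

The stability bound for GDA follows from one exponential inequality, and that inequality follows from the disjointness of one family of events. The same argument is a short, self-contained proof of the sharp generalization bound for uniformly stable algorithms on i.i.d.\ data.

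\textbf{Limitations.} We treat real-valued losses with a uniform stability constant, which is all that Theorem~\ref{thm:zwl} involves. We do not reprove the more general moment inequalities of~\cite{bkz,nn1,nn2}. The constants are not optimized, and we make no claim of tightness when $m_G>0$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\begin{proof}
For $i\in[n]$ and $j\in\N$, draw $z_{i,j}\sim\mu$ and $\xi_{i,j}\sim\mathrm{Exp}(1)$, all independently. Each $k\in\N^n$ selects a sample $S_k=(z_{1,k_1},\dots,z_{n,k_n})$, whose law is $\mu^n$. Let
\[
B=\Big\{x\in(0,\infty)^n:\ \max_{i\in I}x_i>2\gamma|I|\ \text{ for every nonempty }I\subseteq[n]\Big\},
\]
and let $E_k$ be the event that
\begin{itemize}
\item[(a)] the earlier proposals are rejected: $\xi_{i,j}\le h(S_k,z_{i,j})$ for all $i\in[n]$ and $j<k_i$;
\item[(b)] the selected proposals are accepted with margins in $B$: $\big(\xi_{i,k_i}-h(S_k,z_{i,k_i})\big)_{i\in[n]}\in B$.
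\end{itemize}

\emph{The events $E_k$ are disjoint.} Suppose that $E_k$ and $E_l$ both occur, with $k\ne l$. Exchanging $k$ and $l$ if necessary, we may assume that $I=\{i:k_i<l_i\}$ contains at least half of the positions where they differ. Then $I$ is nonempty, and $S_k$ and $S_l$ differ in at most $2|I|$ positions. For every $i\in I$, condition (a) for $l$ and stability give
\[
\xi_{i,k_i}\le h(S_l,z_{i,k_i})\le h(S_k,z_{i,k_i})+2\gamma|I| .
\]
This contradicts condition (b) for $k$.

\emph{The sum of their probabilities.} Let $p=\int_Be^{-\sum_ix_i}\,dx$ be the probability that a vector of $n$ independent $\mathrm{Exp}(1)$ variables lies in $B$. Fix $k$ and condition on $S_k=s$. The pairs $(z_{i,j},\xi_{i,j})$ with $j<k_i$ and the variables $\xi_{i,k_i}$ remain independent, with their original laws. Each inequality in (a) therefore has probability $1-\alpha(s)$. Since $h\ge0$, condition (b) has probability
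\[
\int_Be^{-\sum_i(x_i+h(s,s_i))}\,dx=p\prod_{i=1}^ne^{-h(s,s_i)} .
\]
We multiply these probabilities, average over $s$, and sum a geometric series in each $k_i$. All terms are nonnegative and $0<\alpha\le1$, so
\[
1\ge\sum_{k\in\N^n}\P(E_k)
=p\;\E\sum_{k\in\N^n}\prod_{i=1}^ne^{-h(S,z_i)}\big(1-\alpha(S)\big)^{k_i-1}
=p\;\E\prod_{i=1}^n\frac{e^{-h(S,z_i)}}{\alpha(S)} .
\]

\emph{The bound $p\ge1/2$.} An $\mathrm{Exp}(1)$ variable is at most $u\ge0$ with probability at most $u$. A union bound over $I$, with $\binom nr\le(en/r)^r$ and $2e/17<1/3$, gives
\begin{equation}\label{eq:union}
1-p\le\sum_{r=1}^n\binom nr(2\gamma r)^r\le\sum_{r\ge1}(2en\gamma)^r\le\sum_{r\ge1}3^{-r}=\frac12 .
\end{equation}
The last two displays prove the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}\label{app:tail}

\begin{proof}
Define $\lambda>0$ by $1/\lambda=17n\gamma+M\sqrt{n/(2t)}$, so that Theorem~\ref{thm:exp} applies to $\lambda h$. The inequalities $\ln y\le y-1$ and $e^{-x}\le1-x+x^2/2$, for $y>0$ and $x\ge0$, give
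\[
\ln\E_ze^{-\lambda h(s,z)}\le-\lambda\,\E_zh(s,z)+\lambda^2M^2/2 .
\]
Hence $\E\exp\big(\lambda\Gamma_h(S)-n\lambda^2M^2/2\big)\le2$. By Markov's inequality, outside an event of probability at most $2e^{-t}$,
\[
\Gamma_h(S)\le\frac{n\lambda M^2}{2}+\frac t\lambda\le M\sqrt{2nt}+17n\gamma t ,
\]
where we used $\lambda M\le\sqrt{2t/n}$. The same bound holds for $\Gamma_{M-h}=-\Gamma_h$, and a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gda}}\label{app:gda}

We quote one textbook result, which is responsible only for the term $m_S\sqrt{m_G}\,\beta_{m_T}$.

\begin{lemma}[McDiarmid's inequality, \cite{mcd}]\label{lem:mcd}
Let $X$ be a measurable function of $n$ independent random variables that changes by at most $c$ when any one of them is replaced. Then $\P\big(|X-\E X|>c\sqrt{nt/2}\big)\le2e^{-t}$ for every $t>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gda}]
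Write $\beta=\beta_{m_T}$, $\sT=\sT(m_S,m_G)$, $S=(z_i)_{i\le m_S}$, $S_G=(w_j)_{j\le m_G}$ and $f=\ell(\sA(\Saug),\cdot)$. Then
\[
m_T\cdot\Gen=m_G\big(\E_{\sD}f-\E_{\sD_G(S)}f\big)
+\underbrace{\sum_{i=1}^{m_S}\big(\E_{\sD}f-f(z_i)\big)}_{\Phi_1}
+\underbrace{\sum_{j=1}^{m_G}\big(\E_{\sD_G(S)}f-f(w_j)\big)}_{\Phi_2}.
\]
By~\eqref{eq:tv}, the first term is at most $m_GM\,\TV(\sD,\sD_G(S))$ in absolute value. We bound $\Phi_2$, $\Phi_1-\E[\Phi_1\mid S]$ and $\E[\Phi_1\mid S]$ in turn. The first two vanish if $m_G=0$.

\emph{Fixing the real sample.} Given $S$, the sample $S_G$ is i.i.d.\ from $\sD_G(S)$, and $\Phi_2=\Gamma_h(S_G)$ for the $\beta$-stable function $h(w,z)=\ell(\sA(S\cup w),z)$. Moreover, replacing one $w_j$ moves $f$ by at most $\beta$ everywhere, so it moves $\Phi_1$ by at most $2m_S\beta$. Corollary~\ref{cor:tail} and Lemma~\ref{lem:mcd} show that
\[
|\Phi_2|\le M\sqrt{2m_Gt}+17m_G\beta t
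\qquad\text{and}\qquad
\big|\Phi_1-\E[\Phi_1\mid S]\big|\le m_S\beta\sqrt{2m_Gt},
\]
except with probability at most $6e^{-t}$. This holds conditionally on $S$, and hence also unconditionally.

\emph{Averaging out the synthetic sample.} By Fubini's theorem, $\E[\Phi_1\mid S]=\Gamma_{\bar h}(S)$ with $\mu=\sD$ and
\[
\bar h(s,z)=\E_{w\sim\sD_G^{m_G}(s)}\,\ell(\sA(s\cup w),z)\in[0,M].
\]
Replacing $s$ by a neighbor in the argument of $\sA$ changes this expectation by at most $\beta$. Replacing it in the law of $w$ changes it by at most a further $M\sT$, by~\eqref{eq:tv}. So $\bar h$ is $(\beta+M\sT)$-stable, and Corollary~\ref{cor:tail} gives
\[
\big|\E[\Phi_1\mid S]\big|\le M\sqrt{2m_St}+17m_S(\beta+M\sT)\,t,
\]
except with probability at most $4e^{-t}$.

The failure probabilities total at most $10e^{-t}=\delta$. Adding the four bounds and dividing by $m_T$ proves the theorem.
\end{proof}

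For the version of Theorem~\ref{thm:zwl} with natural logarithms and $\delta\le1/2$, note that $t\le5\ln(1/\delta)$, and that $m\le2m\ln m$ for $m\ge2$. If $m_S=1$ or $m_G=1$, use instead the trivial bound $|\Phi_1|\le M$ or $|\Phi_2|\le M$, respectively. The second term of the theorem absorbs it.

\section{Discussion on existing proofs}\label{app:discussion}

Any proof of Theorem~\ref{thm:zwl} must establish the i.i.d.\ stability bound, since this is the case $m_G=0$. We know of three earlier arguments for it. All three replace the summands of $\Gamma_h$ by conditionally centered leave-one-out functions, bound the error of this replacement, estimate all $L_p$ norms of the new sum, and convert moments to tails. In~\cite{zwl} the replacement is carried out twice, once for each part of $\Saug$. The three arguments differ in the moment estimate.

\textbf{Dyadic partitions.} Theorem~4 of~\cite{bkz}, the result quoted in~\cite{zwl}, telescopes each function through conditional expectations along $\lceil\log_2n\rceil$ levels of nested partitions. On every block it combines the moment form of McDiarmid's inequality with the Marcinkiewicz--Zygmund inequality. Summing over the levels costs a factor $\log n$.

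\textbf{Transfer from the cube.} Theorem~1 of~\cite{nn1} centers the functions a second time. On the cube, it combines the second factorial moment of the fixed point count with a square function estimate, which uses the Poincar\'e and McDiarmid inequalities. A two-copy randomization then passes to general distributions and creates a centering defect, which is bounded separately. Some of this could be trimmed for bounded losses, but the passage to the cube and the estimate for pairs of fixed points would remain.

\textbf{Interpolation.} Theorem~1 of~\cite{nn2}, which also covers Hilbert spaces, uses the Hoeffding decomposition, duality, a weak type $(1,1)$ estimate and Marcinkiewicz interpolation.

\textbf{The present proof.} Appendices~\ref{app:exp} and~\ref{app:tail} replace the whole chain from the definition of stability to the tail bound. They involve no leave-one-out functions, $L_p$ norms, scales or symmetrization, and they quote no concentration inequality. They consist of one disjointness check, one exact computation of a probability, one union bound, and the Chernoff step.

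\end{document}
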